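# Random Tensors Have Nearly Maximal Atomic Rank: The cost of factorizing the atomic norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor atomic norm is usually minimized through a factorization into $R$ rank-one terms. This is exact only when $R$ reaches the *atomic rank* of a solution. We determine the typical atomic rank up to a logarithm. For every fixed order $K\ge3$, a Gaussian $d\times\cdots\times d$ tensor has atomic rank at least $c\,d^K/\log d$, although its CP-rank is at most $d^{K-1}$. More generally, a decomposition within a factor $1+\varepsilon$ of the atomic norm needs $c\,d^{K-1}/\varepsilon$ terms.

We apply the same argument to factorized tensor robust PCA on noisy data. When the regularization parameter is a fixed fraction of the spectral norm of the noise, the factorization loses a fraction of order exactly $d^{K-1}/R$ of the optimal value. On pure noise it remains inexact until $R$ is of order $d^K$.

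## 1 Introduction

The atomic norm, also called the nuclear or projective norm, extends the matrix nuclear norm to tensors without flattening them. It gives strong guarantees for completion [22] and for robust principal component analysis (RPCA) [13], but it is NP-hard to evaluate [14].

Driggs, Becker and Boyd-Graber [13] handle this difficulty with a higher-order Burer–Monteiro factorization. They replace the convex program
$$p_*=\min_{\mathcal X,\mathcal S}\ \tfrac12\|\mathcal X+\mathcal S-\mathcal Z\|_F^2+\lambda_x\|\mathcal X\|_*+\lambda_s\|\mathcal S\|_{\rm sum}\tag{1}$$
by
$$p_R=\min_{a,\,\mathcal S}\ \tfrac12\Big\|\sum_{j=1}^Ra_j^{(1)}\otimes\cdots\otimes a_j^{(K)}+\mathcal S-\mathcal Z\Big\|_F^2+\frac{\lambda_x}K\sum_{j,k}|a_j^{(k)}|^K+\lambda_s\|\mathcal S\|_{\rm sum}.\tag{2}$$
The two values agree exactly when some solution of (1) has atomic rank at most $R$. Those authors also suggest the atomic rank as a measure of complexity for future guarantees.

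How large is this rank? For matrices it is the usual rank, so a lossless factorization never needs much more storage than the data. For tensors it lies between the CP-rank, which is at most $d^{K-1}$, and the Carathéodory bound $d^K$. We show that random tensors lie at the upper end, up to a logarithm, and we find the order of $p_R-p_*$ in between.

Section 2 fixes notation. Section 3 states the results and compares them with earlier work. Section 4 proves the bound on the atomic rank, and Section 5 treats the factorized program. Two computations are deferred to the appendices.

## 2 Tensor Preliminaries

Throughout, $K\ge3$ is fixed, tensors lie in $(\mathbb R^d)^{\otimes K}$, $n=d^K$, and $d$ is large. The letters $c,C$ denote positive constants that may change between lines. They depend only on $K$ unless stated otherwise. "With high probability" means with probability tending to one as $d\to\infty$.

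### 2.1 Norms and Ranks

Let $\mathsf M=(S^{d-1})^K\subset\mathbb R^{Kd}$, and write $[x]=x_1\otimes\cdots\otimes x_K$. A *decomposition* of length $R$ and mass $\Gamma$ is an expression
$$\mathcal X=\sum_{j=1}^R\gamma_j[x^j],\qquad x^j\in\mathsf M,\quad\gamma_j\ge0,\quad\Gamma=\sum_j\gamma_j .$$
The atomic norm $\|\mathcal X\|_*$ is the least possible mass. The atomic rank $\operatorname{rank}_*\mathcal X$ is the least length of a decomposition with that mass. The dual norm is the spectral norm $\|\mathcal T\|=\max_{x\in\mathsf M}\langle\mathcal T,[x]\rangle$.

We write $\|\cdot\|_{\rm sum}$ and $\|\cdot\|_{\max}$ for the entrywise $\ell_1$ and $\ell_\infty$ norms, and $\mathcal T_{(k)}$ for the mode-$k$ matricization. Splitting a tensor into fibers gives
$$\|\mathcal T\|_*\le d^{(K-1)/2}\|\mathcal T\|_F.\tag{3}$$

### 2.2 Derivatives

Put $f_{\mathcal T}(x)=\langle\mathcal T,[x]\rangle$ for $x\in\mathbb R^{Kd}$. Let $J_x$ be the Jacobian of $x\mapsto[x]$, so that $\nabla f_{\mathcal T}(x)=J_x^\top\mathcal T$. Let $H_x(\mathcal T)$ be the Hessian of $f_{\mathcal T}$. Its diagonal blocks vanish, and its $(k,l)$ block is $\mathcal T$ contracted with all $x_i$, $i\ne k,l$.

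On the convex hull of $\mathsf M$, all derivatives of $f_{\mathcal T}$ have norm at most $C\|\mathcal T\|$. For $x,y\in\mathsf M$ we also have
$$\|J_yv\|_*\le C|v|,\qquad\|[x]-[y]-J_y(x-y)\|_*\le C|x-y|^2,\qquad J_x^\top J_x\preceq I+xx^\top.\tag{4}$$
If $\|\mathcal T\|\le u$, the $k$th block of $\nabla f_{\mathcal T}(x)$ has length at most $u$ and inner product $f_{\mathcal T}(x)$ with $x_k$. Hence
$$|\nabla f_{\mathcal T}(x)-ux|^2\le2Ku\,(u-f_{\mathcal T}(x)),\qquad x\in\mathsf M.\tag{5}$$

### 2.3 Gaussian Tensors

The tensor $\mathcal G$ has independent $N(0,1)$ entries. Define
$$\psi(w)=K\Big(\frac Kw-K+1\Big)\log\frac1{1-w},\qquad E_K^2=\inf_{0<w<1}\psi(w),\qquad u_0=E_K\sqrt d.$$
For example, $E_3\approx2.87$. It is known that $\|\mathcal G\|/u_0\to1$ [5, 9, 19].

The Gaussian width of a compact set $\mathsf E\subset\mathbb R^p$ is $\operatorname{wd}(\mathsf E)=\mathbb E\max_{e\in\mathsf E}\langle\xi,e\rangle$, where $\xi\sim N(0,I)$. It is translation invariant, adds under Minkowski sums, and does not increase under orthogonal projection. Besides Gaussian concentration and Slepian's lemma, we use three standard inequalities [2, 21].

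- *Sudakov:* $\mathsf E$ has a $\rho$-net of size at most $\exp(C\operatorname{wd}(\mathsf E)^2/\rho^2)$.
- *Urysohn:* $\operatorname{vol}(\mathsf E)\le(C\operatorname{wd}(\mathsf E)/p)^p$.
- *Matrix Khintchine:* for $p\times p$ matrices $A_i$ and independent standard Gaussians or signs $\xi_i$,
$$\mathbb E\Big\|\sum_i\xi_iA_i\Big\|^2\le C\log(2p)\max\Big(\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big).$$

## 3 Main Results

**Theorem 1.** *There is $c>0$ such that the following holds for every $\varepsilon=\varepsilon(d)\in[d^{-1}\log d,\,c]$. With high probability, every decomposition of $\mathcal G$ with mass at most $(1+\varepsilon)\|\mathcal G\|_*$ has length at least $c\,d^{K-1}/\varepsilon$. In particular, with high probability,*
$$c\,\frac{d^K}{\log d}\le\operatorname{rank}_*\mathcal G\le d^K.$$

**Theorem 2.** *Fix $t\in(0,1)$. Let $\mathcal Z=\mathcal X_0+\mathcal S_0+\sigma\mathcal G$, $\lambda_x=t\sigma u_0$ and $\lambda_s\ge3\sigma\sqrt{\log n}$. Suppose that $\mathcal X_0,\mathcal S_0$ are deterministic and that*
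$$\lambda_x\|\mathcal X_0\|_*+\lambda_s\|\mathcal S_0\|_{\rm sum}\le\sigma^2d^{K-1}.$$
*There are $c,C>0$, depending on $K$ and $t$, with the following properties.*

*(a) If $d^{K-1}\le R\le c\,d^K/\log d$, then with high probability*
$$c\,\frac{d^{K-1}}R\le\frac{p_R-p_*}{p_*}\le C\,\frac{d^{K-1}}R.$$

*(b) If $\mathcal X_0=\mathcal S_0=0$, then with high probability (1) has a unique solution, and its component $\mathcal X$ has atomic rank greater than $c\,d^K$. Thus $p_R>p_*$ for all $R\le c\,d^K$.*

Part (b) describes an abrupt transition. For $t>1$ the solution is zero with high probability. For every fixed $t<1$, an exact factorization needs on the order of $d^{K+1}$ parameters, which is $d$ times the size of the data.

The upper bound $\operatorname{rank}_*\le d^K$ is due to Friedland and Lim [14, Prop. 4.3], and it is still the bound used in recent algorithms [8]. For random tensors, we know of no earlier lower bound beyond the CP-rank. When $K=3$, the CP-rank never exceeds $d^2/3+O(d^{3/2})$ [7]. For the related moment problem, Carathéodory numbers close to the ambient dimension are known from special algebraic configurations [10]. Such worst-case constructions do not address typical inputs.

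Kivva and Potechin [16] prove that the atomic rank equals the CP-rank for sums of up to $d^{K/2}/\operatorname{polylog}d$ random rank-one tensors. For Gaussian tensors, Theorem 1 separates the two ranks by a factor of at least $c\,d/\log d$.

Finally, the optimality test in [13], taken from Haeffele and Vidal [15], asks for a local minimizer of (2) with a vanishing term. Such a point solves (1). In the setting of Theorem 2(b), no such point exists until $R$ is of order $d^K$.

## 4 Proof of Theorem 1

We first show that a nearly optimal decomposition must put most of its mass on near-maximizers of $f_{\mathcal G}$. These lie in few clusters, and within a cluster they respond only weakly to a perturbation of $\mathcal G$. A short sum of them therefore cannot follow $\mathcal G$ when a small part of $\mathcal G$ is resampled. The next two propositions make this precise.

**Proposition 3.** *We have $u_0\,\mathbb E\|\mathcal G\|_*\le(1+C\log d/d)\,n$. The same bound holds for $u_0\|\mathcal G\|_*$ with high probability.*

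**Proposition 4.** *There is $c>0$ with the following property. Let $\varepsilon\in[d^{-1}\log d,\,c]$, and let $\mathsf E$ be a deterministic compact set with $\operatorname{wd}(\mathsf E)\le\sqrt\varepsilon\,n$. With high probability, every decomposition $\mathcal X=\sum_{j\le R}\gamma_j[x^j]$ satisfying*
$$\mathcal G-\mathcal X\in\mathsf E,\qquad u_0\Gamma\le\tfrac{16}{15}n,\qquad u_0\Gamma-\langle\mathcal G,\mathcal X\rangle\le\varepsilon n\tag{6}$$
*has $R>c\,d^{K-1}/\varepsilon$.*

*Proof of Theorem 1.* With high probability $|\,\|\mathcal G\|_F^2-n|\le n/d$. By Proposition 3, a decomposition as in the theorem satisfies (6) with $\mathsf E=\{0\}$ and with $C\varepsilon$ in place of $\varepsilon$. Apply Proposition 4. ∎

### 4.1 Bounding the Spectral Norm

The Gaussian comparison below is due to Stojnic [19]. The strict inequality is the familiar gap between the ground state and threshold energies of a spherical spin glass [3].

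**Lemma 5.** *We have $E_K>2\sqrt{K-1}$, and $\mathbb P(\|\mathcal G\|\ge u_0+s)\le e^{-c\sqrt d\,s}$ for all $s\ge0$.*

*Proof.* Since $\psi'(0+)=K(1-K/2)<0$ and $\psi(1-)=\infty$, the infimum is attained at an interior point $w$. Put $b=(K-1)(1-w)$. The equation $\psi'(w)=0$ reads
$$\frac Kw\log\frac1{1-w}=\frac{1+b}{1-w},$$
so $E_K^2=(K-1)(1+b)^2/b\ge4(K-1)$. Equality would force $b=1$ and $\log(K-1)=2(K-2)/K$. This is impossible, because $\log y>2(y-1)/(y+1)$ for $y>1$.

Next compare the processes $f_{\mathcal G}(x)+\sqrt{K-1}\,\xi_0$ and $\sum_k\langle\xi_k,x_k\rangle$ on $\mathsf M$, with independent standard Gaussians $\xi_0\in\mathbb R$ and $\xi_k\in\mathbb R^d$. Both have variance $K$. The first has the larger covariances, because $\prod q_k+K-1\ge\sum q_k$ on $[-1,1]^K$, as one checks at the vertices. Slepian's lemma and the bound $\beta|\xi|\le\beta^2/(2w)+w|\xi|^2/2$ give
$$\log\mathbb Ee^{\beta\|\mathcal G\|}\le\frac{\beta^2}2\Big(\frac Kw-K+1\Big)+\frac{Kd}2\log\frac1{1-w}.$$
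Choose $\beta=c\sqrt d$ to make the two terms equal. The right side is then $\beta u_0$, and Markov's inequality completes the proof. ∎

### 4.2 Constructing a Nearly Optimal Decomposition

We now prove Proposition 3. The calculation is a smoothed, determinant-free relative of Subag's second moment method for critical points [20].

Let $\eta=B_0\log d/d$ for a large constant $B_0$. Put $r=1-\eta$, $\theta=\sqrt r\,u_0$ and $\mu=ru_0$. For $x\in\mathsf M$, let $\Pi_x$ be the orthogonal projection onto the range of $J_x$. Let $h_x$ be the density of $N(\mu[x],\,I-r\Pi_x)$ with respect to the law of $\mathcal G$. Integrating over the uniform probability measure on $\mathsf M$, define
$$\mathcal V=\int h_x(\mathcal G)\,[x]\,dx,\qquad\text{so that}\quad\mathbb E\|\mathcal V\|_*\le1.$$
We show that $\mathcal V$ is close to $\mu\mathcal G/n$.

**The correlation kernel.** Take independent uniform $x,y\in\mathsf M$. Put $q_k=\langle x_k,y_k\rangle$, $s_k=(1-q_k^2)^{1/2}$ and $Q=\prod_kq_k$. Write $y_k=q_kx_k+s_kz_k$, and let $z_k'=s_kx_k-q_kz_k$.

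The range of $J_x$ has an orthonormal basis consisting of $[x]$ and the tensors obtained by replacing one $x_k$ with $z_k$, or with a member of an orthonormal basis of $\{x_k,z_k\}^\perp$. Use the analogous basis at $y$, with $z_k'$ in place of $z_k$.

Let $A$ be $r$ times the matrix of inner products between these two bases. It is symmetric, and $\|A\|\le r$. It consists of the diagonal entries $rQ/q_k$, each repeated $d-2$ times, and one block indexed by $0,\dots,K$:
$$A_0=rQ\big(vv^\top-\operatorname{diag}(0,q_1^{-2},\dots,q_K^{-2})\big),\qquad v=(1,s_1/q_1,\dots,s_K/q_K).\tag{7}$$

In these coordinates, let $\zeta_x$ be $\sqrt r\,\Pi_x\mathcal G$ plus independent $N(0,\eta I)$ noise. By Bayes' formula, $h_x(\mathcal G)$ is the conditional density of $\zeta_x$ at $\theta e_0$ given $\mathcal G$, divided by its unconditional density. The pair $(\zeta_x,\zeta_y)$ has covariance $\left(\begin{smallmatrix}I&A\\A&I\end{smallmatrix}\right)$. Therefore
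$$\kappa:=\mathbb E_{\mathcal G}\,h_xh_y=\det(I-A^2)^{-1/2}e^{\theta^2\Theta},\qquad\Theta=e_0^\top A(I+A)^{-1}e_0.\tag{8}$$

**Large overlaps.** Appendix A proves the following inequalities.

**Lemma 6.** *Let $\Phi=\frac12\sum_k\log\dfrac{1-r^2Q^2/q_k^2}{1-q_k^2}$. For almost every $q$, we have $\Phi\ge|q|^2/4$ and $E_K^2\Theta\le\Phi$.*

Each $q_k$ has density at most $\sqrt d\,(1-q_k^2)^{(d-3)/2}$. Since $1-r^2\ge1/d$, the product of $\kappa$ and the density of $q$ is at most
$$d^{2K}\exp\big(-(d-3)\Phi+\theta^2\Theta\big).$$
We always have $\Theta\le e_0^\top Ae_0\le|q|^3$. For $|q|$ below a small constant $c_0$, the exponent is therefore at most $-d|q|^2/8$. For $|q|\ge c_0$, Lemma 6 bounds it by $-(\eta d-3)c_0^2/4$. Taking $B_0$ large, we get, for each fixed $c>0$,
$$\mathbb E\,\kappa\,\mathbf 1\{|q|\ge cd^{-1/3}\}\le d^{-10K}.\tag{9}$$

**Small overlaps.** Let $h_x^{(\ell)}$ be the component of $h_x$ of Hermite degree $\ell$, and put $\kappa_\ell=\mathbb E_{\mathcal G}h_x^{(\ell)}h_y^{(\ell)}$. By Mehler's formula, $h_x^{(\ell)}$ is proportional to $r^{\ell/2}$ when $\theta$ is held fixed. Thus $\kappa_\ell$ is the coefficient of $z^\ell$ when $A$ is replaced by $zA$ in (8). The description of $A$ gives
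$$\|A\|\le C|q|^{K-2},\quad\operatorname{tr}A^2\le C|q|^{2K-4}(1+d|q|^2),\quad|Ae_0|\le C|q|^{K-1},\quad|e_0^\top Ae_0|\le|q|^K.$$
Set $\beta=C|q|^{K-2}(1+d|q|^2)$ with $C$ large. These estimates show that (8), evaluated at $zA$, is analytic and bounded by a constant for complex $|z|\le1/\beta$. Cauchy's estimate gives $|\kappa_\ell|\le C\beta^\ell$. Hence, for $L=3,4$,
$$\Big|\kappa-\sum_{\ell<L}\kappa_\ell\Big|\le C\beta^L+\kappa\,\mathbf 1\{\beta>\tfrac12\}.\tag{10}$$
The last term is controlled by (9). In every fixed $L^p$ norm, $|q|=O(d^{-1/2})$ and $\beta=O(d^{1-K/2})$.

**Proof of Proposition 3.** Changing the sign of $x_1$ multiplies $h_x^{(\ell)}$ by $(-1)^\ell$, so only odd degrees contribute to $\mathcal V$. The term $h_x^{(1)}=\mu\langle\mathcal G,[x]\rangle$ contributes $\mu\mathcal G/n$. Put $\mathcal U=\mathcal V-\mu\mathcal G/n$. Then $\mathbb E\langle\mathcal G,\mathcal U\rangle=0$, and (10) gives
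$$\mathbb E\|\mathcal U\|_F^2=\mathbb E\,Q\,(\kappa-\kappa_0-\kappa_1-\kappa_2)\le Cd^{3-2K}.\tag{11}$$
By (3), $\frac\mu n\mathbb E\|\mathcal G\|_*\le1+Cd^{1-K/2}$. This proves the bound in expectation for $K\ge4$. For $K=3$ the error $d^{-1/2}$ is too large, and Appendix B improves it to $C\log d/d$.

By (3) and Gaussian concentration, $u_0\|\mathcal G\|_*$ has standard deviation $O(\sqrt n)=o(n/d)$. This gives the high-probability bound. ∎

### 4.3 Bounding the Hessians

Put $a=\sqrt{K-1}$ and $g=(E_K-2a)/5$, which is positive by Lemma 5. The *soft space* of a symmetric matrix $M$ is the span of its eigenvectors with eigenvalue below $g\sqrt d$. Let $M^-$ be zero on the soft space and equal to the inverse of $M$ on its orthogonal complement. Then $0\preceq M^-\preceq I/(g\sqrt d)$.

Call a tensor $\mathcal T$ *$m$-regular* if, for all $x\in\mathsf M$ and $u\ge u_0$, the matrix $M=uI-H_x(\mathcal T)$ has a soft space of dimension at most $m$ and satisfies
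$$\operatorname{tr}(J_xM^-J_x^\top)\le\tfrac34u_0.\tag{12}$$

**Lemma 7.** *For each fixed $m_1\ge0$ there is a constant $m$ such that the following holds with high probability. Every tensor $\mathcal T$ for which each $H_x(\mathcal T-\mathcal G)$, $x\in\mathsf M$, has at most $m_1$ eigenvalues above $g\sqrt d$ is $m$-regular. In particular, $\mathcal G$ is $m$-regular.*

*Proof.* List eigenvalues in decreasing order. Let $\nu_1\ge\dots\ge\nu_{Kd}$ be the quantiles of the semicircle law on $[-2a,2a]$.

Fix $x$. The compression of $H_x(\mathcal G)$ to $\bigoplus_kx_k^\perp$ is symmetric, with zero diagonal blocks and independent standard Gaussian entries above them. The variances in every row sum to $a^2(d-1)$. After division by $\sqrt d$, its spectral distribution tends to the semicircle law [1], and its norm is at most $2a+o(1)$ in probability [4, Thm. 1.1]. By interlacing,
$$\phi_x(\mathcal G)=\Big(\sum_i\big(\lambda_{i+K}(H_x(\mathcal G))/\sqrt d-\nu_i-g\big)_+^2\Big)^{1/2}$$
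has median zero. By the Hoffman–Wielandt inequality, it is $K/\sqrt d$-Lipschitz.

A net of $\mathsf M$ with constant mesh has size $e^{O(d)}$. Concentration therefore gives $\phi_x\le C$ on the whole net, with high probability. At each net point, only boundedly many summands exceed $g^2$. Since the eigenvalues are ordered, there is a constant $m_0$ with $\lambda_{i+m_0}(H_x(\mathcal G))\le(\nu_i+2g)\sqrt d$ for all $i$.

We have $\|H_x(\mathcal G)-H_y(\mathcal G)\|\le C\|\mathcal G\||x-y|$. A sufficiently small mesh thus extends the bound to all of $\mathsf M$, with $3g$ in place of $2g$. Weyl's inequality then gives, for $m=m_0+m_1$,
$$\lambda_{i+m}(H_x(\mathcal T))\le(\nu_i+4g)\sqrt d.$$
Apart from $m$ exceptions, the eigenvalues of $M$ are therefore at least $(2a+g-\nu_i)\sqrt d\ge g\sqrt d$. By (4),
$$\operatorname{tr}(J_xM^-J_x^\top)\le\frac{m+K}{g\sqrt d}+\frac1{\sqrt d}\sum_i\frac1{2a+g-\nu_i}\le\frac{K\sqrt d}a.$$
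The last step holds for large $d$ because the semicircle average of $1/(2a-y)$ is $1/a$. Finally, $K/a\le\frac34\cdot2a<\frac34E_K$ when $K\ge3$. ∎

### 4.4 Proof of Proposition 4

Let $B$ be a large constant, to be chosen last, and assume $\varepsilon\le B^{-4}$. The constants $C$ below do not depend on $B$. Put
$$\delta=B\varepsilon,\qquad s=B^2\varepsilon,\qquad u=(1+\varepsilon)u_0 .$$

**Step 1: resampling.** Take an independent copy $\mathcal G'$ of $\mathcal G$, and set $\mathcal G_0=\sqrt{1-\delta}\,\mathcal G+\sqrt\delta\,\mathcal G'$. Then
$$\mathcal G=\sqrt{1-\delta}\,\mathcal G_0+\sqrt\delta\,\Xi,$$
where $\mathcal G_0$ and $\Xi$ are independent standard Gaussian tensors. Define the deficits $\Delta=1-f_{\mathcal G}/u$ and $\Delta_0=1-f_{\mathcal G_0}/u$.

Suppose $\mathcal G$ admits a decomposition of length $R$ satisfying (6). With conditional probability at least $1/2$, that decomposition also has $\langle\mathcal G',\mathcal X\rangle\ge0$. In this case
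$$u\sum_j\gamma_j\Delta(x^j)\le3\varepsilon n,\qquad u\sum_j\gamma_j\Delta_0(x^j)\le\delta u\Gamma+3\varepsilon n\le5\delta n.\tag{13}$$
It therefore suffices to rule out, with high probability, decompositions that satisfy both (6) and (13) and have $R\le cn/(\varepsilon d)$.

By Lemmas 5 and 7, we may assume that $\mathcal G$, $\mathcal G_0$ and $\Xi$ have spectral norm at most $u$, and that $\mathcal G_0$ is $m$-regular. Both deficits are then nonnegative.

**Step 2: widths of the level sets.** Let $\mathsf L_\tau=\{x\in\mathsf M:\Delta_0(x)\le\tau\}$. We claim that, with high probability,
$$\operatorname{wd}\big(\{0\}\cup[\mathsf L_\tau]\big)\le C\sqrt\tau\,u\qquad\text{for all }\tau\ge\delta.\tag{14}$$
Bounds of this kind appear in Ding, Eldan and Zhai [11].

For $\tau\le1$ with $\mathsf L_\tau$ nonempty, put $\mathcal G_\tau=\sqrt{1-\tau}\,\mathcal G_0+\sqrt\tau\,\mathcal G''$, where $\mathcal G''$ is a fresh Gaussian tensor. Evaluating $f_{\mathcal G_\tau}$ on $\mathsf L_\tau$ gives
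$$\sqrt\tau\operatorname{wd}([\mathsf L_\tau])\le\tfrac32\tau u+\mathbb E\big[(\|\mathcal G_\tau\|-u)_+\,\big|\,\mathcal G_0\big].$$
By Lemma 5, the last term has mean at most $C/\sqrt d$. It thus exceeds $\tau u$ with probability at most $C/(\tau d)$. Summed over $\tau=2^i\delta$, these probabilities are $o(1)$. Monotonicity handles the remaining $\tau\le1/2$, and the bound is trivial for larger $\tau$. Adding the origin raises the width by at most $1$. This proves (14).

Now consider the terms with $\Delta_0(x^j)>s$. By (13), those with $\Delta_0\in(2^is,2^{i+1}s]$ have total mass at most $5\delta n/(2^isu)$. The sum of all these terms therefore lies in
$$\mathsf E_1=\sum_{i\ge0:\ 2^is\le2}\frac{5\delta n}{2^isu}\operatorname{conv}\big(\{0\}\cup[\mathsf L_{2^{i+1}s}]\big).$$
This set depends only on $\mathcal G_0$. By (14), $\operatorname{wd}(\mathsf E_1)\le C\delta n/\sqrt s=C\sqrt\varepsilon\,n$.

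**Step 3: a small net of $\mathsf L_s$.** Write $M_y=uI-H_y(\mathcal G_0)$, and let $P_y$ be the projection onto its soft space.

Fix a small constant $\rho$. By (14) and Sudakov's inequality, $\mathsf L_s$ is covered by $e^{Csd}$ balls of radius $\rho$ with centers in $\mathsf M$. Here we use that nearby unit rank-one tensors have nearby factors, up to signs.

Suppose $x,y\in\mathsf L_s$ lie in the ball centered at $z$. Apply (5) at both points and use Taylor's theorem:
$$|M_z(x-y)|\le Cu\sqrt s+Cu\rho|x-y|.$$
Multiplying by $M_z^-$ and taking $\rho$ small yields
$$|x-y|\le2|P_z(x-y)|+C\sqrt s.$$
Since $P_z$ has rank at most $m$, the part of $\mathsf L_s$ in each ball splits into $(C/\sqrt s)^m$ pieces of diameter $C\sqrt s$. As $sd\ge\log d$, the set $\mathsf L_s$ has a $C\sqrt s$-net $\mathsf N\subset\mathsf L_s$ with $|\mathsf N|\le e^{Csd}$. This net depends only on $\mathcal G_0$.

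**Step 4: linearization.** Let $x\in\mathsf L_s$, let $y$ be its net point, and put $v=x-y$. Taylor's theorem gives
$$\nabla f_{\mathcal G}(x)-ux=\big(\nabla f_{\mathcal G_0}(y)-uy\big)-M_yv+\sqrt\delta\,J_y^\top\Xi+O(us).$$
By (5), the left side has length at most $Cu\sqrt{\Delta(x)}$. Multiply by $M_y^-$ to solve for $(I-P_y)v$, and substitute into (4). We obtain
$$[x]=\mathcal A_y+\sqrt\delta\,\Lambda_y\Xi+J_yP_yv+\mathcal R,\qquad\|\mathcal R\|_*\le C\big(s+\sqrt{\Delta(x)}\big),\tag{15}$$
where
$$\mathcal A_y=[y]+J_yM_y^-\big(\nabla f_{\mathcal G_0}(y)-uy\big),\qquad\Lambda_y=J_yM_y^-J_y^\top.$$
Both depend only on $y$ and $\mathcal G_0$.

For each $x^j\in\mathsf L_s$, let $y^j$ be its net point, and round $\gamma_j$ down to a multiple $\hat\gamma_j$ of $1/n$. Rounding changes $\mathcal X$ by at most $R/n\le1$ in atomic norm. By (13) and Cauchy–Schwarz, $\sum_j\gamma_j\sqrt{\Delta(x^j)}\le C\sqrt\varepsilon\,n/u$. Also $s\le\sqrt\varepsilon$.

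The rounding error and the weighted remainders in (15) therefore sum to an element of the atomic-norm ball $\mathsf E_2$ of radius $C\sqrt\varepsilon\,n/u$. This ball has width at most $C\sqrt\varepsilon\,n$. Since $\mathcal G-\mathcal X\in\mathsf E$, we conclude that
$$\sqrt\delta\,(I-\Lambda)\,\Xi\ \in\ \mathcal A+\mathsf V+(\mathsf E+\mathsf E_1+\mathsf E_2),\tag{16}$$
where
$$\Lambda=\sum_j\hat\gamma_j\Lambda_{y^j},\qquad\mathcal A=\sum_j\hat\gamma_j\mathcal A_{y^j}-\sqrt{1-\delta}\,\mathcal G_0,\qquad\mathsf V=\sum_j\operatorname{range}(J_{y^j}P_{y^j}).$$
By (6) and (12), $\Lambda\succeq0$ and $\operatorname{tr}\Lambda\le\frac45n$. Moreover $\dim\mathsf V\le mR=o(n)$.

**Step 5: the union bound.** Condition on $\mathcal G_0$, and fix a list $(y^j,\hat\gamma_j)_j$ with $\operatorname{tr}\Lambda\le\frac45n$. Everything in (16) except $\Xi$ is now deterministic.

At least $n/9$ eigenvalues of $\Lambda$ are at most $9/10$. Intersect the span of their eigenvectors with $\mathsf V^\perp$ to get a subspace $\mathsf F$ of dimension $p\ge n/10$. The projection of $(I-\Lambda)\Xi$ onto $\mathsf F$ has covariance at least $I/100$, so its density is at most $10^p$.

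Under (16), this projection lies in a fixed set of width at most $C\sqrt{\varepsilon/\delta}\,n=Cn/\sqrt B$. By Urysohn's inequality, the probability of (16) is at most $(C/\sqrt B)^p$. Choose $B$ so that this is at most $e^{-n}$.

Each $\hat\gamma_j$ takes at most $n^2+1$ values, so there are at most $\exp(CsdR)$ lists. If $R\le cn/(\varepsilon d)$ with $c$ small, this number is at most $e^{n/2}$. The union bound completes the proof. ∎

## 5 Burer–Monteiro Factorization on Noisy Data

We now prove Theorem 2. By scaling, take $\sigma=1$. Constants in this section may depend on $t$. By the AM–GM inequality, $p_R$ is the minimum of
$$F=\tfrac12\|\mathcal X+\mathcal S-\mathcal Z\|_F^2+\lambda_x\Gamma+\lambda_s\|\mathcal S\|_{\rm sum}$$
over all $\mathcal S$ and all decompositions $\mathcal X$ of length $R$, where $\Gamma$ is the mass.

### 5.1 The Optimality Gap

With high probability, the conclusion of Proposition 3 holds, together with
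$$\|\mathcal G\|\le(1+\log d/d)u_0,\qquad\|\mathcal G\|_{\max}\le\lambda_s/2,\qquad|\,\|\mathcal G\|_F^2-n|\le n/d.$$
Put $\mathcal Z_0=\mathcal X_0+\mathcal S_0$, so that $|\langle\mathcal G,\mathcal Z_0\rangle|\le Cn/d$. Evaluating (1) at $(\mathcal X_0+(1-t)\mathcal G,\ \mathcal S_0)$ gives
$$p_*\le(t-t^2/2)\,n+Cn\log d/d.\tag{17}$$
With $\mathcal N=\mathcal X+\mathcal S-\mathcal Z_0-(1-t)\mathcal G$, expanding the square gives
$$F=(t-\tfrac{t^2}2)\|\mathcal G\|_F^2+t\langle\mathcal G,\mathcal Z_0\rangle+\tfrac12\|\mathcal N\|_F^2+t\big(u_0\Gamma-\langle\mathcal G,\mathcal X\rangle\big)+\big(\lambda_s\|\mathcal S\|_{\rm sum}-t\langle\mathcal G,\mathcal S\rangle\big).\tag{18}$$
The last term is at least $\lambda_s\|\mathcal S\|_{\rm sum}/2$. If $F\le2n$, then $u_0\Gamma\le Cn$, so the term before it is at least $-Cn\log d/d$. In particular, $p_*=(t-t^2/2+o(1))n$.

**Lower bound.** Suppose $F\le p_*+\varepsilon n$, where $\varepsilon\ge\log d/d$ is small. By (17) and (18),
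$$\|\mathcal N\|_F^2\le C\varepsilon n,\qquad\lambda_s\|\mathcal S\|_{\rm sum}\le C\varepsilon n,\qquad u_0\Gamma-\langle\mathcal G,\mathcal X\rangle\le C\varepsilon n.$$
Let $\mathcal X'=\mathcal X/(1-t)$, with mass $\Gamma'$. Then
$$\mathcal G-\mathcal X'=(\mathcal S-\mathcal N-\mathcal Z_0)/(1-t).$$
This lies in a deterministic translate of the sum of a Frobenius ball and an $\ell_1$ ball. That set has width at most $C\sqrt\varepsilon\,n$. Moreover,
$$u_0\Gamma'\le\langle\mathcal G,\mathcal X'\rangle+C\varepsilon n\le(1+C\sqrt\varepsilon)\,n.$$
Proposition 4, applied with a constant multiple of $\varepsilon$, gives $R>c_1d^{K-1}/\varepsilon$. For $R$ in the stated range, the choice $\varepsilon=c_2d^{K-1}/R$ with small $c_2<c_1$ is admissible and gives a contradiction. Hence $p_R-p_*\ge c_2nd^{K-1}/R$.

**Upper bound.** We use Maurey's sampling argument [17]. Let $(\mathcal X_*,\mathcal S_*)$ solve (1), so that $\|\mathcal X_*\|_*\le p_*/\lambda_x\le Cn/\sqrt d$. Sample $R$ atoms independently from an optimal decomposition of $\mathcal X_*$, with probabilities proportional to their weights. Give each sampled atom the weight $\|\mathcal X_*\|_*/R$.

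The mass is unchanged, and the sum has mean $\mathcal X_*$. The expected quadratic loss increases by at most $\|\mathcal X_*\|_*^2/(2R)\le Cnd^{K-1}/R$. This proves part (a). ∎

### 5.2 The Rank Needed for Exactness

For part (b), let $\mathcal Y$ be the Euclidean projection of $\mathcal G$ onto $\{\|\cdot\|\le\lambda_x\}$, and put $\mathcal X=\mathcal G-\mathcal Y$. Then $\langle\mathcal Y,\mathcal X\rangle=\lambda_x\|\mathcal X\|_*$.

Each entry of $\mathcal Y$ is an odd 1-Lipschitz function of $\mathcal G$, so $\|\mathcal Y\|_{\max}<\lambda_s$ with high probability. On this event $(\mathcal X,0)$ solves (1). It is the only solution, because all solutions share the residual $\mathcal Y$ and satisfy $\langle\mathcal Y,\mathcal S\rangle=\lambda_s\|\mathcal S\|_{\rm sum}$.

**Step 1: $\mathcal Y$ is close to $t\mathcal G$.** Put $t'=t\min(1,u_0/\|\mathcal G\|)$. Since $t'\mathcal G$ lies in the ball, the projection inequality gives
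$$\|\mathcal Y-t'\mathcal G\|_F^2\le(1-t')\langle\mathcal G,\mathcal Y-t'\mathcal G\rangle\le tu_0\|\mathcal G\|_*-t'\|\mathcal G\|_F^2.$$
By Lemma 5, $t-t'=O(1/d)$ in every fixed $L^p$ norm. Proposition 3 then shows that $\mathcal D=\mathcal Y-t\mathcal G$ satisfies
$$\mathbb E\|\mathcal D\|_F^2\le Cn\log d/d.\tag{19}$$

**Step 2: $\mathcal Y/t$ is regular.** The map $\mathcal G\mapsto\mathcal D$ is 2-Lipschitz, and the law of $\mathcal D$ is invariant under orthogonal maps in each mode. Fix $x\in\mathsf M$, and let $\mathcal D'$ be the order-three tensor obtained by contracting $\mathcal D$ with $x_4,\dots,x_K$.

By invariance and (19), the contraction of $\mathcal D'$ with any fixed unit vector has expected Frobenius norm at most $C\sqrt{d\log d}$. Concentration over a $\frac12$-net of $S^{d-1}$ gives $\mathbb E\|\mathcal D'_{(k)}\|\le C\sqrt{d\log d}$ for $k=1,2$.

By invariance again, we may replace $x_3$ with an independent normalized Gaussian vector. The matrix Khintchine inequality then bounds the expected norm of the $(1,2)$ block of $H_x(\mathcal D)$ by $C\log d$. The same holds for every block.

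For a matrix, let $\|\cdot\|_{(\ell)}$ be the Euclidean norm of its $\ell$ largest singular values. This is a norm, and it is dominated by both $\|\cdot\|_F$ and $\sqrt\ell\,\|\cdot\|$. Each block is multilinear in $x$. Concentration over a product of $\frac12$-nets thus shows that, with high probability, all blocks at all $x\in\mathsf M$ have
$$\|\cdot\|_{(\ell)}\le C(\sqrt\ell\log d+\sqrt d).$$
For a large constant $\ell$, their $\ell$th singular values are then at most $tg\sqrt d/K$. So $H_x(\mathcal D/t)$ has at most $K^2\ell$ eigenvalues above $g\sqrt d$. By Lemma 7, $\mathcal Y/t$ is $m$-regular for a constant $m$.

**Step 3: counting degrees of freedom.** We differentiate the optimality conditions, as in work on off-the-grid estimation [18].

Semialgebraic families admit semialgebraic selections, and these are $C^1$ outside a closed null set [12]. Near almost every $\mathcal G$, we can therefore write $\mathcal X=\sum_{j\le R}\gamma_j[x^j]$ with $R=\operatorname{rank}_*\mathcal X$, mass $\|\mathcal X\|_*$, and $C^1$ weights and factors. Let $P$ be the derivative of $\mathcal G\mapsto\mathcal Y$, and let dots denote directional derivatives.

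Each $x^j$ maximizes $f_{\mathcal Y}$ on $\mathsf M$, with value $\lambda_x$. Hence $\nabla f_{\mathcal Y}(x^j)=\lambda_xx^j$. The matrix $M_j=u_0I-H_{x^j}(\mathcal Y/t)$ preserves the tangent space of $\mathsf M$ at $x^j$ and is positive semidefinite on it. Differentiating, with $J_j=J_{x^j}$, gives
$$\langle\dot{\mathcal Y},[x^j]\rangle=0,\qquad tM_j\dot x^j=J_j^\top\dot{\mathcal Y},\qquad\dot{\mathcal G}=\dot{\mathcal Y}+\sum_j\dot\gamma_j[x^j]+\sum_j\gamma_jJ_j\dot x^j.$$

Put $\Lambda=t^{-1}\sum_j\gamma_jJ_jM_j^-J_j^\top$. Let $\Pi$ be the projection onto the orthogonal complement of all the $[x^j]$ and all the images under $J_j$ of the soft spaces of the $M_j$. The equations above imply
$$\Pi=\Pi(I+\Lambda)P$$
and
$$\langle\dot{\mathcal G},\dot{\mathcal Y}\rangle=\|\dot{\mathcal Y}\|_F^2+t\sum_j\gamma_j\langle\dot x^j,M_j\dot x^j\rangle\ge\langle\dot{\mathcal Y},(I+\Lambda)\dot{\mathcal Y}\rangle.$$
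Summing the last inequality over an orthonormal basis gives $\operatorname{tr}P^\top(I+\Lambda)P\le\operatorname{tr}P$. By Cauchy–Schwarz,
$$n-(m+1)R\le\operatorname{tr}\Pi\le\sqrt{(n+\operatorname{tr}\Lambda)\operatorname{tr}P}.\tag{20}$$

The second-order Stein identity for Lipschitz maps [6] states that
$$\mathbb E\big(\langle\mathcal G,\mathcal Y\rangle-\operatorname{tr}P\big)^2=\mathbb E\|\mathcal Y\|_F^2+\mathbb E\operatorname{tr}P^2.$$
The right side is at most $2n$. Together with (19), this gives $\operatorname{tr}P=(t+o(1))n$ with high probability. By (12) and (19),
$$\operatorname{tr}\Lambda\le\frac{3u_0}{4t}\|\mathcal X\|_*=\frac3{4t^2}\langle\mathcal Y,\mathcal X\rangle=\Big(\frac{3(1-t)}{4t}+o(1)\Big)n.$$
The right side of (20) is thus at most $n\sqrt{1-(1-t)/4+o(1)}$. Hence $R\ge(1-t)n/(9(m+1))$, which proves part (b). ∎

## 6 Conclusion

For matrices, one decomposition minimizes both the length and the mass. For a random tensor of order three or more, these goals conflict: coming within $1+\varepsilon$ of the least mass multiplies the length by a factor of order at least $1/\varepsilon$, down to $\varepsilon=\log d/d$. The factorized RPCA program inherits this cost once its regularization is weak enough to fit noise.

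We did not remove the logarithm from Theorem 1. Theorem 2(b) suggests that it is unnecessary, and we conjecture that $\operatorname{rank}_*\mathcal G/d^K$ tends to a positive constant. Our results also leave open what happens for non-Gaussian noise, and for values of $\lambda_s$ at which a constant fraction of the entries are treated as outliers.

## Appendix A: Proof of Lemma 6

Put $\tilde Q=rQ$. With indices taken cyclically,
$$1-\tilde Q^2/q_k^2\ge1-q_{k+1}^2q_{k+2}^2\ge\sqrt{(1-q_{k+1}^4)(1-q_{k+2}^4)}.$$
Thus $\Phi\ge\frac12\sum_k\log(1+q_k^2)\ge|q|^2/4$.

For the second inequality, apply the Sherman–Morrison formula and the matrix determinant lemma to (7):
$$\Theta=\frac{\tilde Q}\Omega,\qquad\Omega=1+\tilde Q+\tilde Q\sum_k\frac{1-q_k^2}{q_k^2-\tilde Q},\qquad\Omega\prod_k\Big(1-\frac{\tilde Q}{q_k^2}\Big)=\det(I+A_0)>0.$$
If $\tilde Q<0$, then $\Omega>0$ and $\Theta<0$. If $\tilde Q>0$, at most one $k$ has $q_k^2<\tilde Q$, since $q_k^2q_l^2\ge Q^2$ for $k\ne l$. When there is such a $k$, we get $\Omega<0$, and again $\Theta<0$. We may therefore assume $0<\tilde Q<q_k^2$ for all $k$.

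**Reduction to equal overlaps.** Write $q_k^2=e^{-y_k}$ and $\tilde Q=e^{-L}$, so that $0<y_k<L$. The summand in $\Omega$ is $(e^y-1)/(1-e^{y-L})$. It is convex on $(0,L)$, being a product of nonnegative increasing convex functions.

The summand in $2\Phi$ is $\log(1-e^{y-2L})-\log(1-e^{-y})$. Its second derivative is
$$\frac1{4\sinh^2(y/2)}-\frac1{4\sinh^2(L-y/2)}>0.$$
Replacing each $y_k$ by the average keeps $\tilde Q$ fixed and does not increase $\Omega$ or $\Phi$. So we may assume that all $q_k^2$ equal one number $p$.

**The scalar inequality.** Put
$$z=\tilde Q/p\in(0,1),\qquad w=\frac{p(1-z^2)}{1-z^2p}\in(0,1),\qquad b=(K-1)(1-w).$$
Substitution gives
$$\Phi=\frac K2\log\frac1{1-w},\qquad\Theta=\frac{zw}{(1+z)(1+bz)}.$$
Consequently,
$$\frac\Phi\Theta=\frac K{2w}\log\frac1{1-w}\cdot\Big(\frac1z+1+b+bz\Big).$$
If $b\le1$, the last factor is at least $2(1+b)$, so $\Phi/\Theta\ge\psi(w)\ge E_K^2$.

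If $b>1$, the last factor is at least $(1+\sqrt b)^2$. Write $1-w=e^{-2y}$, so that $0<y<\log a$ with $a=\sqrt{K-1}$. Then
$$\frac\Phi\Theta\ge\frac{Ky}{2\sinh y}\,\big(e^y+2a+a^2e^{-y}\big).$$
Both factors decrease on $(0,\log a]$. At $y=\log a$ their product is $\psi(1-a^{-2})\ge E_K^2$. ∎

## Appendix B: Proof of Proposition 3 for Order Three

Let $K=3$, and keep the notation of Section 4.2. For $x\in\mathsf M$, write $z=x_2\otimes x_3\in\mathbb R^{d^2}$. Define
$$\Sigma=d^2\int h_x(\mathcal G)\,zz^\top dx=I+\Sigma_2+\Sigma_4,$$
where $\Sigma_2$ has Hermite degree two and $\Sigma_4$ collects the degrees at least four. Odd degrees vanish by the symmetry $x_1\mapsto-x_1$. By (9) and (10),
$$\mathbb E\|\Sigma_4\|_F^2=d^4\,\mathbb E\,q_2^2q_3^2\Big(\kappa-\sum_{\ell<4}\kappa_\ell\Big)\le C.\tag{21}$$

**The quadratic term.** We claim that
$$\Sigma_2\succeq-\zeta I\quad\text{for a random }\zeta\ge0\text{ with}\quad\mathbb E\zeta^2\le C\log d/d.\tag{22}$$
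The polynomial $h_x^{(2)}$ is the centered version of $\frac12(\mu^2f_{\mathcal G}(x)^2-r\|\Pi_x\mathcal G\|_F^2)$. Also $\|\Pi_x\mathcal G\|_F^2=|\nabla f_{\mathcal G}(x)|^2-2f_{\mathcal G}(x)^2$. Put
$$N_1=\mathcal G_{(1)}^\top\mathcal G_{(1)}-dI,\qquad N_k=\mathcal G_{(k)}\mathcal G_{(k)}^\top-d^2I\quad(k=2,3).$$
Averaging over $x_1$ gives
$$\int h_x^{(2)}dx_1=c_1\,z^\top N_1z-\frac r{2d}\big(x_2^\top N_2x_2+x_3^\top N_3x_3\big),\qquad c_1=\frac12\Big(\frac{\mu^2+2r}d-r\Big)\in(0,C].$$

For uniform $v\in S^{d-1}$ and any matrix $N$,
$$\mathbb E\,(v^\top Nv)\,vv^\top=\frac{(\operatorname{tr}N)I+N+N^\top}{d(d+2)}.$$
Apply this in modes two and three. It expresses $d^2\Sigma_2$ as a combination, with bounded coefficients, of
$$N_1,\qquad N_1^{\rm pt},\qquad(\|\mathcal G\|_F^2-n)I,\qquad N_2\otimes I,\qquad I\otimes N_3.$$
Here pt denotes the partial transpose, and the coefficient of $N_1$ is positive.

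We have $N_1\succeq-dI$. The last three matrices have norm $O(d^{3/2})$ in $L^2$, by the standard bounds on singular values of Gaussian matrices [2]. Finally, let $G_1,\dots,G_d$ be the slices of $\mathcal G$ along mode one. Then $N_1^{\rm pt}$ is the sum of the independent centered operators $M\mapsto G_iM^\top G_i-M$, whose norms are at most $\|G_i\|^2+1$. Symmetrization and the matrix Khintchine inequality give $\mathbb E\|N_1^{\rm pt}\|^2\le Cd^3\log d$. This proves (22).

**The dual tensor.** Choose $\mathcal W$ measurably with $\|\mathcal W\|\le1$ and $\langle\mathcal W,\mathcal G\rangle=\|\mathcal G\|_*$. Put
$$\chi=\frac\mu n\mathbb E\|\mathcal G\|_*-1,\qquad\mathcal D=(\mathcal W-\mathcal G/\mu)\,\mathbf 1\{\|\mathcal G\|\le2\mu\},\qquad\tau^2=d^{-2}\,\mathbb E\|\mathcal D\|_F^2.$$
We must show that $\chi\le C\log d/d$, so assume $\chi>0$.

Since $|\mathcal W_{(1)}z|\le1$, we have $\frac12|\mathcal W_{(1)}z-x_1|^2\le1-\langle\mathcal W,[x]\rangle$. Integrate against $h_x$, and use $\mathbb E\langle\mathcal G,\mathcal U\rangle=0$, (11) and Lemma 5:
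$$\frac12\,\mathbb E\!\int h_x|\mathcal W_{(1)}z-x_1|^2dx\le-\chi-\mathbb E\langle\mathcal W-\mathcal G/\mu,\,\mathcal U\rangle\le-\chi+\frac{C\tau}{\sqrt d}+e^{-cd}.\tag{23}$$
Under the law with density $h_x$, the vector $\mathcal G_{(1)}z$ is $N(\mu x_1,\eta I)$. Its rescaling therefore satisfies $\mathbb E\,h_x|\mathcal G_{(1)}z/\mu-x_1|^2\le\eta$. Combining this with (23),
$$d^{-2}\,\mathbb E\operatorname{tr}\big(\mathcal D_{(1)}\Sigma\,\mathcal D_{(1)}^\top\big)=\mathbb E\!\int h_x|\mathcal D_{(1)}z|^2dx\le\frac{C\tau}{\sqrt d}+3\eta.$$

On the other hand, $\|\mathcal D\|\le3$ implies $\|\mathcal D_{(1)}\|\le3\sqrt d$ and $\|\mathcal D\|_F\le3d$. By (21) and (22), the left side is at least
$$\tau^2-d^{-2}\,\mathbb E\,\zeta\|\mathcal D\|_F^2-d^{-2}\,\mathbb E\|\Sigma_4\|_F\|\mathcal D_{(1)}\|\|\mathcal D\|_F\ \ge\ \tau^2-C\tau\sqrt{\log d/d}.$$
Hence $\tau\le C\sqrt{\log d/d}$. The left side of (23) is nonnegative, so $\chi\le C\tau/\sqrt d+e^{-cd}\le C\log d/d$. Since $\mu=(1-\eta)u_0$, Proposition 3 follows. ∎
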